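\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Finite-Sample Inference for Random Forests:\\ Coverage, Length, and Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct confidence intervals for a random forest at fixed covariates that are valid at every sample size. They cover the median, or any prescribed central quantile range, of the forest's prediction under redrawn outcomes. For classification, coverage requires only independent labels: the splitting rule, tree depth, dimension and class probabilities are arbitrary. The construction rests on a concentration inequality for arbitrary functions of independent variables, whose radius is computed from iterated differences at the observed sample. When trees are grown on bootstrap samples or subsamples and class probabilities are bounded away from zero, the root mean square length is at most $C\sqrt{C_T}\exp\{C\sqrt{\log(1/C_T)}\}$, where $C_T$ is the covariance floor, the variance of the infinite forest. A lower bound of the same form shows that this is optimal over base learners, up to the constant $C$. Without resampling, every valid interval can be forced to keep length one as the variance tends to zero. We also obtain confidence bounds for the mean prediction and for the floor itself, and prove that both necessarily lose a power of $C_T$. The quantile intervals extend to continuous outcomes, given a model that dominates the true outcome law up to a constant factor.
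\end{abstract}

\section{Introduction}
\label{sec:intro}

\subsection{Earlier results and what they leave open}

A random forest \citep{breiman2001} trained on binary labels reports a probability. Had the labels been drawn again at the same covariates, it would have reported a different one. We ask whether the size of this variation can be determined from the one dataset available, for the algorithm as it is actually used.

The established theory of inference for forests is asymptotic. Its central limit theorems \citep{mentch2016,wager2018,peng2022} restrict the subsample size and impose conditions on the trees, such as honesty and regularity, or a dominant linear term in the Hoeffding decomposition. Variance estimators \citep{wager2014,xu2024} yield intervals once such a limit theorem is available. The recent cheap bootstrap of \citet{roychowdhury2026} accounts for a finite number of trees, with asymptotic coverage for subsamples of size $o(n^{1/4})$. Default forests use bootstrap samples and choose splits with the same outcomes that they average. They can behave quite differently: with one covariate their variance does not vanish, and they may be asymptotically biased \citep{chetverikov2026}.

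\citet{oconnell2026} proposed to study the problem at fixed covariates and fixed sample size. He isolated the \emph{covariance floor} $C_T$, the variance that no number of trees removes. He estimated it by procedure-aligned synthetic resampling (PASR), which refits pairs of forests to outcomes simulated from a fitted model. PASR is unbiased for the floor under that model. The comparison with the true floor, however, uses a monotonicity assumption for continuous outcomes. For binary outcomes it uses a formula that treats the forest weights as independent of the labels, which CART weights are not. Finite-sample coverage is explicitly left open (his Section~7.7).

General concentration inequalities do not settle the question. Their variance proxies typically involve expectations under the unknown law or uniform bounds on differences \citep{bobkov2019,kuzborskij2019}. The closest fully empirical result we know is that of \citet{maurer2018}. It concerns identically distributed data and gives short intervals when first and second differences are uniformly of order $n^{-1}$ and $n^{-2}$. A single label can move a deep forest by a constant. Bagging does guarantee stability under deletion of a random observation for any bounded base learner (\citealp{soloff2024}; see also \citealp{barber2026}), but this does not reveal how far a particular forest moves when all labels are redrawn.

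\subsection{An approach through label replacement}

Fixing the covariates has a useful consequence in classification. The analyst does not know the law of a label, but knows every value it could have taken, and can refit the forest at those values. We show that this is enough for inference, and we determine its cost.

\begin{enumerate}
\item \textbf{Coverage.} Let $J_k$ be the sum of the squared $k$th order differences of the prediction under label flips, evaluated at the observed labels. The radius
\[
r_t=\inf_{s>0}\Bigl\{(e^{t^2/s}-1)\sum_{k\ge1}s^kJ_k\Bigr\}^{1/2}
\]
gives a valid interval for the median of any statistic, under any product law, at any sample size (Theorem~\ref{thm:coverage}). The value $t=3.9$ gives $95\%$ coverage. Larger $t$ covers the bulk of the sampling distribution.

\item \textbf{Length.} For every resampled ensemble, including Breiman's forest, this radius is at most $C_T^{1/2-o(1)}$ in root mean square as $C_T\to0$, provided the class probabilities stay away from zero (Theorem~\ref{thm:length}). The bound does not involve the sample size or the dimension.

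\item \textbf{Limits.} The excess factor $\exp\{O(\sqrt{\log(1/C_T)})\}$ in that bound is unavoidable, and so is resampling. The mean prediction and the floor can also be bounded, but only with a polynomial loss (Theorems~\ref{thm:floor} and~\ref{thm:lower}).
\end{enumerate}

The last point bears on the usual strategy of estimating a variance and then forming an interval. For general ensembles the variance is harder to bound than the quantiles that the interval is meant to describe.

\section{Forests at a Fixed Design}
\label{sec:setting}

\subsection{The predictor and its resampling rate}

The covariates $X$ and the prediction point $x$ are fixed and omitted from the notation. The outcomes $Y_1,\dots,Y_n$ are independent with unknown laws $P_1,\dots,P_n$ on a standard Borel space $\mathcal Y$, and $P=\bigotimes_iP_i$. For binary outcomes we write $p_i=\PP(Y_i=1)$. All functions are measurable.

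Let $T_\theta(y)$ be the prediction of a tree grown on outcomes $y$ with a random seed $\theta$ that is independent of $Y$. The infinite and finite forests are
\[
f(y)=\E_\theta T_\theta(y),\qquad \hat f_B(y)=\frac1B\sum_{b=1}^BT_{\theta_b}(y),
\]
with independent seeds $\theta_b$. We assume that $f$ is finite and $\E T_\theta(Y)^2<\infty$, and put
\[
\sigma_T^2=\Var T_\theta(Y),\qquad C_T=\Var f(Y).
\]
The second quantity equals the covariance of two trees with independent seeds \citep[Lemma~2]{oconnell2026}. We use only one structural property of the forest.

\begin{definition}[Resampling rate]
\label{def:rate}
The ensemble has resampling rate $\pi\in(0,1)$ if each seed determines a set $S_\theta\subseteq\{1,\dots,n\}$ such that $T_\theta(y)$ depends on $y$ only through $(y_i)_{i\in S_\theta}$, and
\[
\PP(A\subseteq S_\theta)\le\pi^{|A|}\qquad\text{for all }A\subseteq\{1,\dots,n\}.
\]
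\end{definition}

Subsampling $m<n$ observations has rate $m/n$. The bootstrap has rate $1-(1-1/n)^n$, which is at most $3/4$ for $n\ge2$, because multinomial counts are negatively associated \citep{joagdev1983}. Within its sample the base learner may do anything. In particular, it may be a fully grown CART tree.

\subsection{The inferential target}

For $0<\beta\le1/2$ define the central quantile range
\[
\mathcal M_\beta=\bigl\{u:\ \PP(f(Y)\ge u)\ge\beta\ \text{ and }\ \PP(f(Y)\le u)\ge\beta\bigr\}.
\]
This is a nonempty compact interval, and it contains $f(Y)$ with probability at least $1-2\beta$. The set $\mathcal M_{1/2}$ consists of the medians. A random interval that covers $\mathcal M_\beta$ is therefore a confidence interval for the median, and also a tolerance interval for the forest retrained on fresh outcomes.

As in \citet{mentch2016} and \citet{roychowdhury2026}, the target is a feature of the forest's own sampling distribution. The true probability $p(x)$ is not identified at a new point without assumptions, and distribution-free intervals for it need not shrink even at a random design \citep{barber2020}. Any bound on the forest's median bias can be added to our radius to cover $p(x)$.

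\section{Finite-Sample Coverage}
\label{sec:coverage}

In this section $f:\mathcal Y^n\to\mathbb R$ is arbitrary.

\subsection{The replacement radius}

For $A\subseteq\{1,\dots,n\}$ and replacement values $z=(z_i)_{i\in A}$, define the iterated difference
\[
\Delta_Af(y;z)=\sum_{A'\subseteq A}(-1)^{|A|-|A'|}f\bigl(y^{A'\to z}\bigr),
\]
where $y^{A'\to z}$ is $y$ with $y_i$ replaced by $z_i$ for each $i\in A'$. In particular $\Delta_\emptyset f=f$. Replacement values are weighted by finite measures $Q_1,\dots,Q_n$, and $Q_A=\bigotimes_{i\in A}Q_i$. We consider two cases, each with its own critical value:
\begin{enumerate}
\item[(F)] $\mathcal Y$ is finite, each $Q_i$ is counting measure, and
\[
t(\alpha,\beta)=\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)};
\]
\item[(D)] $\mathcal Y$ is general, $Q_i\ge P_i$ as measures for each $i$, and
\[
t(\alpha,\beta)=2\sqrt{\log(1/\alpha)}+2\sqrt{1/\beta-1}.
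\]
\end{enumerate}

\begin{definition}[Replacement radius]
For $k\ge1$ and $s,t>0$ let
\begin{gather*}
J_k(y)=\sum_{|A|=k}\int\{\Delta_Af(y;z)\}^2\,Q_A(dz),\qquad
\Gamma_s(y)=\sum_{k=1}^ns^kJ_k(y),\\
r_t(y)=\inf_{s>0}\bigl\{(e^{t^2/s}-1)\,\Gamma_s(y)\bigr\}^{1/2}.
\end{gather*}
\end{definition}

In case (F) the radius involves nothing unknown. For binary labels the integral has at most one nonzero term, in which every label in $A$ is flipped. If $f(y)=\sum_iw_iy_i$ with fixed weights, then $r_t=t\|w\|_2$. The higher order terms account for the response of the splits to the labels. They cannot simply be dropped. For the majority of $n$ fair labels, any fixed number of the $J_k$ vanish with probability tending to one, although the statistic is far from constant.

When $Q_i=P_i$, the expectations of the $J_k$ are, up to normalization, those of the iterated jackknives of \citet{houdre1997}, which refine the variance inequality of \citet{efron1981}. Our concern is with what their observed values imply.

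\subsection{Sequential edits of the outcome vector}

\begin{definition}[Edit and energy]
An \emph{edit} of $y\in\mathcal Y^n$ is a random vector $Y'$ such that, given $Y'_{<i}=(Y_1',\dots,Y_{i-1}')$, the coordinate $Y_i'$ has law
\[
\Bigl(1-\int\kappa_i\,dQ_i\Bigr)\delta_{y_i}+\kappa_i(z)\,Q_i(dz).
\]
Here $\kappa_i\ge0$ may depend on $Y'_{<i}$ and satisfies $\int\kappa_i\,dQ_i\le1$. The \emph{energy} of the edit is $\E\sum_i\int\kappa_i^2\,dQ_i$.
\end{definition}

For binary labels an edit visits the observations in order and flips each with a probability of its choosing. Its energy is the expected sum of the squared flip probabilities. An edit of bounded energy can flip about $\sqrt n$ labels. The following lemma is the main step: the differences at the starting point limit what any such edit can achieve.

\begin{lemma}[Reach of an edit]
\label{lem:reach}
If $y$ has an edit $Y'$ of energy at most $t^2$ such that $f(Y')\ge u$ almost surely, then $u\le f(y)+r_t(y)$.
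\end{lemma}

The proof, in Appendix~\ref{app:reach}, builds a supermartingale from the differences in the coordinates not yet visited. The second lemma supplies the edits.

\begin{lemma}[Edits between likely sets]
\label{lem:exist}
Let $\alpha,\beta\in(0,1)$, and suppose $P(G)\ge\alpha$ and $P(H)\ge\beta$. In case \textup{(F)}, and in case \textup{(D)} with $Q_i=P_i$, some $y\in G$ has an edit of energy at most $t(\alpha,\beta)^2$ that lies in $H$ almost surely.
\end{lemma}

Appendix~\ref{app:exist} gives the proof. In case (F) this is the coupling argument of \citet{marton1996}, and the energy is a sequential version of the squared convex distance of \citet{talagrand1995}. Online modification of a sample also underlies the work of \citet{etesami2020}. Case (D) needs a different coupling, because the density of the replacement value must be controlled.

\subsection{The coverage theorem}

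\begin{theorem}[Empirical concentration for arbitrary statistics]
\label{thm:coverage}
In either case, let $\alpha,\beta\in(0,1)$ and $t=t(\alpha,\beta)$. If $\PP(f(Y)\ge u)\ge\beta$, then
\[
\PP\bigl(u\le f(Y)+r_t(Y)\bigr)\ge1-\alpha .
\]
\end{theorem}

\begin{proof}
The radius increases with the $Q_i$, so in case (D) we may take $Q_i=P_i$. Let $H=\{f\ge u\}$ and $G=\{f+r_t<u\}$. If $P(G)\ge\alpha$, Lemma~\ref{lem:exist} gives a point $y\in G$ with an edit into $H$ of energy at most $t^2$. Lemma~\ref{lem:reach} then gives $y\notin G$, a contradiction. Hence $P(G)<\alpha$.
\end{proof}

\begin{corollary}[Confidence and tolerance intervals]
\label{cor:interval}
Let $\beta\le1/2$ and $t=t(\alpha/2,\beta)$. With probability at least $1-\alpha$,
\[
\mathcal M_\beta\subseteq\bigl[f(Y)-r_t(Y),\ f(Y)+r_t(Y)\bigr].
\]
\end{corollary}

\begin{proof}
The functions $f$ and $-f$ have the same radius. Apply Theorem~\ref{thm:coverage} to $f$ with $u=\max\mathcal M_\beta$ and to $-f$ with $u=-\min\mathcal M_\beta$.
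\end{proof}

\begin{remark}[Continuous outcomes]
\label{rem:continuous}
In case (D) the $Q_i$ may be estimated from the same data as the forest. On the event that $\widehat Q_i\ge P_i$ for all $i$, the computed radius is at least the radius for $Q_i=P_i$. Coverage therefore falls by at most the probability that domination fails. One may take $\widehat Q_i$ to be a constant multiple of a fitted outcome law, and that law need not be consistent.
\end{remark}

\section{Interval Length and the Covariance Floor}
\label{sec:length}

\subsection{Resampling controls the higher order differences}

Coverage did not use resampling. The length bound does, together with the following condition.

\begin{assumption}[Plausible replacements]
\label{ass:overlap}
For some $\lambda<\infty$ and all $i$, $Q_i\le(\lambda/2)P_i$.
\end{assumption}

In case (F) this holds with $\lambda=2/\eta$ if every class probability is at least $\eta$. In case (D), both domination and Assumption~\ref{ass:overlap} can be met in a location model with a known Lipschitz log density, if the fitted means lie within a known constant of the true means. Laplace, logistic and Student errors are examples. For estimated $\widehat Q_i$, monotonicity gives the bounds below on the event that $\widehat Q_i\le(\lambda/2)P_i$ for all $i$.

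\begin{lemma}[Interpolation between the floor and the tree variance]
\label{lem:spectrum}
Suppose the ensemble has resampling rate $\pi$ and Assumption~\ref{ass:overlap} holds. Then $C_T\le\pi\sigma_T^2$. If $C_T=0$, then $\Gamma_s(Y)=0$ almost surely. If $C_T>0$ and $1+\lambda s=\pi^{-\vartheta}$ with $0<\vartheta\le1$, then
\[
\E\,\Gamma_s(Y)\le C_T^{1-\vartheta}\sigma_T^{2\vartheta}-C_T .
\]
\end{lemma}

The proof, in Appendix~\ref{app:spectrum}, uses the familiar fact that averaging over subsamples damps the higher terms of the decomposition of \citet{hoeffding1948}. For $C_T>0$ define the \emph{effective order}
\[
D=\frac{\log(\sigma_T^2/C_T)}{\log(1/\pi)}\ \ge1,
\]
so that the correlation between two trees is $\pi^D$.

\begin{theorem}[Length relative to the covariance floor]
\label{thm:length}
Suppose the ensemble has resampling rate $\pi$, Assumption~\ref{ass:overlap} holds and $C_T>0$. Put $s_0=(1-\pi)/(\lambda\pi)$. For all $t>0$,
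\begin{align}
\E\,r_t(Y)^2&\le C_T\inf_{0<s\le s_0}(e^{t^2/s}-1)\bigl\{(1+\lambda s)^D-1\bigr\}\label{eq:length1}\\
&\le C_T\exp\bigl(t^2/s_0+2t\sqrt{\lambda D}\bigr).\label{eq:length2}
\end{align}
In particular, if the trees take values in $[0,1]$, then for a constant $C$ depending only on $t$, $\lambda$ and $\pi$,
\begin{equation}
\label{eq:rate}
\bigl\{\E\,r_t(Y)^2\bigr\}^{1/2}\le C\sqrt{C_T}\,\exp\Bigl\{C\sqrt{\log(1/C_T)}\Bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
For $s\le s_0$ we have $1+\lambda s=\pi^{-\vartheta}$ with $\vartheta\le1$, and $(\sigma_T^2/C_T)^\vartheta=(1+\lambda s)^D$. Lemma~\ref{lem:spectrum} gives \eqref{eq:length1}. The expression under the infimum is at most $\exp(t^2/s+\lambda sD)$. Choosing $1/s=1/s_0+\sqrt{\lambda D}/t$ gives \eqref{eq:length2}. Finally, $\sigma_T^2\le1$ implies $D\le\log(1/C_T)/\log(1/\pi)$.
\end{proof}

\begin{remark}[Role of the design]
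\label{rem:design}
At a fixed resampling rate, the radius is of order $\sqrt{C_T}$ as long as the tree correlation stays bounded below. If $\pi\to0$ and $D\to1$, then fixing $s$ in \eqref{eq:length1} and afterwards letting $s\to\infty$ gives
\[
\limsup\E\,r_t(Y)^2/C_T\le\lambda t^2 .
\]
This occurs when $\pi=n^{-a}$ and the tree correlation is at least $\pi n^{-o(1)}$. With fair labels, the $95\%$ interval for the median is then at most about four times as long, in root mean square, as the Wald interval that knows $C_T$. In general $C_T$ is at most the conditional mean squared error, so by \eqref{eq:rate} the interval shrinks whenever a probability forest is consistent given $X$.
\end{remark}

\subsection{Confidence bounds for the floor and the mean}

Covering all quantile ranges at once bounds the second moment. Consider case (F) and define
\[
t_j=t(2^{-j-1}\alpha,\ e^{-j}),\qquad U(Y)=\inf_{j\ge1}\bigl\{r_{t_j}(Y)^2+2e^{-j}\bigr\},
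\]
where $j$ runs over the integers.

\begin{theorem}[A confidence bound for the covariance floor]
\label{thm:floor}
Let the trees take values in $[0,1]$. Under every product law, with probability at least $1-\alpha$,
\[
C_T+\{f(Y)-\E f(Y)\}^2\le U(Y).
\]
If the ensemble has resampling rate $\pi$ and Assumption~\ref{ass:overlap} holds, then $\E U(Y)\le C\,C_T^{\gamma}$. Here $\gamma>0$ depends only on $\lambda$ and $\pi$, and $C$ depends only on $\alpha$, $\lambda$ and $\pi$.
\end{theorem}

See Appendix~\ref{app:floor} for the proof. Thus $U(Y)$ is a conservative bound on the true floor, and $f(Y)\pm\sqrt{U(Y)}$ covers the mean prediction. Neither requires a fitted outcome model.

\section{Limits of Fixed-Design Inference}
\label{sec:limits}

Theorem~\ref{thm:length} loses a slowly growing factor relative to $\sqrt{C_T}$, and Theorem~\ref{thm:floor} loses a power. Both kinds of loss are necessary.

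Take binary outcomes. Call an interval or an upper bound \emph{valid} if it covers its target with probability at least $0.9$ for every $(p_i)\in[1/4,3/4]^n$. For the median it is enough to cover one point of $\mathcal M_{1/2}$. The procedure may be randomized, may know the ensemble completely, and may use unlimited computation. Let $P^0$ be the law with all $p_i=1/2$, and let $C_T^0$ be the floor under $P^0$.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Fix as resampling design either the bootstrap or subsampling of $\lfloor\pi n\rfloor$ observations with $0<\pi<1$. There is $c>0$ such that, for each of \textup{(i)} and \textup{(ii)}, some sequence of ensembles with this design and values in $[0,1]$ has $0<C_T^0\to0$ and the stated property. Each inequality holds with $P^0$-probability at least $0.6$.
\begin{enumerate}
\item[\textup{(i)}] Every valid interval for the median has length at least $\sqrt{C_T^0}\exp\{c\sqrt{\log(1/C_T^0)}\}$.
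\item[\textup{(ii)}] Every valid interval for $\E f(Y)$ has length at least $(C_T^0)^{1/2-c}$, and every valid upper bound for $C_T$ is at least $(C_T^0)^{1-c}$.
\end{enumerate}
If the base learner may see all observations, then:
\begin{enumerate}
\item[\textup{(iii)}] There is a sequence of statistics with values in $\{0,1\}$ and variance tending to zero under $P^0$, for which every valid interval for the median has length at least $1$ with $P^0$-probability at least $0.6$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It divides the observations into blocks and raises the label probability in one unknown block. There are just enough blocks to hide the altered one with constant probability.

Part (i) and \eqref{eq:rate} identify the worst-case ratio of interval length to standard deviation as
\[
\exp\Bigl\{\Theta\Bigl(\sqrt{\log(1/C_T)}\Bigr)\Bigr\}.
\]
Part (ii) implies that no estimator of the floor, PASR included, is ratio consistent uniformly over ensembles and label probabilities. Otherwise twice that estimator would be a valid upper bound of order $C_T^0$. Part (iii) identifies a benefit of resampling beyond variance reduction: it makes a small variance verifiable from one dataset.

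\begin{remark}[The need for Assumption~\ref{ass:overlap}]
Let $T_\theta(y)=y_1\one\{1\in S_\theta\}$ with $\PP(1\in S_\theta)=\pi$. At $p_1=0$ the floor and the median are zero. At $p_1=0.6$ the median is $\pi$, yet $Y_1=0$ with probability $0.4$. An interval with coverage $0.9$ under both laws must have length at least $\pi$ with probability at least $0.65$ under the first. A length bound in terms of $C_T$ therefore needs some condition on the class probabilities.
\end{remark}

\section{Operational Intervals}
\label{sec:operational}

The radius $r_t$ refers to the infinite forest and to differences of every order. This section gives two finite constructions, for binary labels and trees with values in $[0,1]$.

\subsection{Finitely many trees and flips}

Fix $\alpha\in(0,1/2)$, $\beta\le1/2$ and a tolerance $\delta\in(0,1)$. Let $t=t(\alpha/2,\beta)$ be the critical value of case (D), and set
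\[
d=\Bigl\lceil\log_2\frac1{\alpha\delta}\Bigr\rceil,\qquad
B=\Bigl\lceil\frac{2(4n)^d}{\alpha\delta}\Bigr\rceil,\qquad
s_1=\min\Bigl\{1,\frac{1-\pi}{4\pi}\Bigr\}.
\]
Using the same $B$ seeds throughout, evaluate $\hat f_B$ at all label vectors within $d$ flips of $Y$. For $k\le d$ let $\hat J_k$ be $J_k(Y)$ computed for $\hat f_B$ with counting measure, and put
\[
\hat r^{\,2}=\inf_{0<s\le s_1}(e^{t^2/s}-1)\Bigl(2\sum_{k=1}^ds^k\hat J_k+\delta\Bigr).
\]

\begin{proposition}[Coverage with finite computation]
\label{prop:finite}
Suppose the ensemble has resampling rate $\pi$. Under every product law, the interval $\hat f_B(Y)\pm(\hat r+\sqrt\delta)$ contains $\mathcal M_\beta$ with probability at least $1-2\alpha$. Under Assumption~\ref{ass:overlap}, its root mean square length satisfies a bound of the form \eqref{eq:rate} with $\max(C_T,\delta)$ in place of $C_T$.
\end{proposition}

Appendix~\ref{app:finite} contains the proof. The procedure fits at most $B(n+1)^d$ trees, a number that is polynomial in $n$ for fixed $\alpha$ and $\delta$.

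\subsection{An exact calibration of synthetic resampling}

Fix $0<\epsilon<1/2$ and let $Y^*$ be obtained from $y$ by flipping each label independently with probability $\epsilon$. The function $f^\epsilon(y)=\E f(Y^*)$ is the forest in which every tree receives its own flipped labels, a form of the output randomization of \citet{breiman2000}.

\begin{proposition}[The PASR estimand gives a valid radius]
\label{prop:pasr}
Let $s=\epsilon(1-\epsilon)/(1-2\epsilon)^2$. In case \textup{(F)}, the quantity $\Gamma_s(y)$ for $f^\epsilon$ equals $\Var f(Y^*)$. Hence, with $t=t(\alpha/2,\beta)$, the interval
\[
\E\{f(Y^*)\mid Y\}\ \pm\ \sqrt{e^{t^2/s}-1}\,\sqrt{\Var\{f(Y^*)\mid Y\}}
\]
contains the range $\mathcal M_\beta$ of $f^\epsilon(Y)$ with probability at least $1-\alpha$, under every product law.
\end{proposition}

\begin{proof}
Extend $f$ multilinearly to $[0,1]^n$ and put $q_i=\epsilon+(1-2\epsilon)y_i$. Then $f^\epsilon(y)=f(q)$, so flipping the labels in $A$ gives the iterated difference $\pm(1-2\epsilon)^{|A|}\partial_Af(q)$. The terms of the expansion $f(Y^*)=\sum_A\partial_Af(q)\prod_{i\in A}(Y_i^*-q_i)$ are orthogonal. Therefore
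\[
\Var f(Y^*)=\sum_{A\ne\emptyset}\{\epsilon(1-\epsilon)\}^{|A|}\{\partial_Af(q)\}^2=\Gamma_s(y).
\]
Now apply Corollary~\ref{cor:interval} to $f^\epsilon$.
\end{proof}

The center and the variance here are what PASR estimates when its fitted probabilities are $\hat p_i=\epsilon+(1-2\epsilon)Y_i$. Their Monte Carlo errors can be bounded by Hoeffding's inequality, with a number of trees that does not depend on $n$. PASR thus acquires finite-sample coverage after three changes: this fitted model, the multiplier $\sqrt{e^{t^2/s}-1}$, and the target $f^\epsilon$ in place of $f$.

\section{Discussion}
\label{sec:discussion}

Coverage and length have separate sources. Coverage follows from independence of the outcomes and holds for every statistic. Short intervals follow from resampling, which prevents the prediction from hiding its sensitivity in interactions of very high order. The argument never examines a split. This is why it applies to CART forests, whose weights depend on the outcomes in a way that is hard to describe.

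\medskip
\noindent\textbf{Other ensemble procedures.}
The results apply to a contrast between two prediction points, to an average over a test set, and to honest forests. They also apply to bagged versions of other learners. For boosting without an outer resampling step, Theorem~\ref{thm:coverage} still gives coverage, but Theorem~\ref{thm:length} does not apply.

\medskip
\noindent\textbf{Limitations and open questions.}
Our results concern validity and rates, and we report no simulations. The constants are moderate in the small-subsample regime of Remark~\ref{rem:design}. At the bootstrap rate, however, the factor $e^{t^2/s_0}$ in \eqref{eq:length2} is far too large to guarantee short intervals at ordinary sample sizes. The procedure of Proposition~\ref{prop:finite} is also expensive. The lower bounds use artificial base learners, so CART itself may allow shorter intervals. For continuous outcomes, the length bound does not cover Gaussian errors with unknown means, whose likelihood ratios are unbounded.

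\section{Conclusion}

The fixed-design variability of a classification forest can be bounded from one dataset, with finite-sample coverage and no model for the class probabilities. When those probabilities stay away from zero, resampling makes the bound as small as the square root of the covariance floor, up to a subpolynomial factor. No method avoids such a factor for all base learners, and bounds on the floor itself must lose more.

\clearpage
\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:reach}}
\label{app:reach}

\begin{proof}
Put $b=u-f(y)$ and fix $s>0$. We may assume $b>0$ and $\Gamma_s(y)<\infty$, and must show $b^2\le(e^{t^2/s}-1)\Gamma_s(y)$. Let $F=f-f(y)+a$, where $a>0$ will be chosen later. Write $e_i=\int\kappa_i^2\,dQ_i$, which is a function of $Y'_{<i}$.

\step{Step 1: Differences in the unvisited coordinates.}
For $0\le i\le n$ define $N_i\ge0$ by
\[
N_i^2=\sum_{A\subseteq\{i+1,\dots,n\}}s^{|A|}\int\bigl\{\Delta_AF\bigl((Y'_{\le i},y_{>i});z\bigr)\bigr\}^2Q_A(dz),
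\]
with the empty set included. Then $N_0^2=a^2+\Gamma_s(y)$, and $N_n=|F(Y')|\ge a+b$ almost surely.

\step{Step 2: One coordinate.}
Condition on $Y'_{<i}$ and suppose $N_{i-1}<\infty$. For $\zeta\in\mathcal Y$ let
\[
v(\zeta)=\Bigl(s^{|A|/2}\Delta_AF\bigl((Y'_{<i},\zeta,y_{>i});\,\cdot\,\bigr)\Bigr)_{A\subseteq\{i+1,\dots,n\}},
\]
and let $\|\cdot\|$ be the norm of $\bigoplus_AL^2(Q_A)$. Then $N_i=\|v(Y_i')\|$. Splitting the sets in $N_{i-1}^2$ according to whether they contain $i$ gives
\[
N_{i-1}^2=\|v(y_i)\|^2+sV,\qquad V=\int\|v(\zeta)-v(y_i)\|^2Q_i(d\zeta).
\]
The triangle inequality and two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\E(N_i\mid Y'_{<i})
&\le\|v(y_i)\|+\int\|v(\zeta)-v(y_i)\|\,\kappa_i(\zeta)\,Q_i(d\zeta)\\
&\le\|v(y_i)\|+\sqrt{e_iV}
\le\sqrt{1+e_i/s}\;N_{i-1}
\le e^{e_i/(2s)}N_{i-1}.
\end{align*}
Since each $e_i$ is finite almost surely, induction shows that each $N_i$ is too. Moreover, $N_i\exp\{-\sum_{j\le i}e_j/(2s)\}$ is a nonnegative supermartingale.

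\step{Step 3: Conclusion.}
By Jensen's inequality and the energy bound,
\[
(a+b)e^{-t^2/(2s)}\le\E\Bigl[N_n\exp\Bigl\{-\sum_{j=1}^ne_j/(2s)\Bigr\}\Bigr]\le\sqrt{a^2+\Gamma_s(y)}.
\]
Put $c=e^{t^2/s}$ and choose $a=b/(c-1)$. Then $\Gamma_s(y)\ge(a+b)^2/c-a^2=b^2/(c-1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exist}}
\label{app:exist}

\begin{proof}
For a probability density $g$ with respect to $P_i$, write $\Ent(g)=\int g\log g\,dP_i=\int\phi(g)\,dP_i$, where $\phi(u)=u\log u-u+1$. We use
\begin{equation}
\label{eq:phi}
\phi(u)\ge\frac{(u-1)^2}{2\max(1,u)},\qquad \phi(u)\ge(\sqrt u-1)^2 .
\end{equation}
The first bound follows from $\phi''(u)=1/u$. The second follows from $\phi(u)-(\sqrt u-1)^2=2\sqrt u\,\phi(\sqrt u)$. Variances of functions of the $i$th coordinate are taken under $P_i$.

\step{Step 1: Moves and their composition.}
Fix $i$. A \emph{move} is a Markov kernel on $\mathcal Y$ of the form
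\[
K(y,dz)=\sigma(y)\delta_y(dz)+\kappa(y,z)Q_i(dz),\qquad \sigma,\kappa\ge0 .
\]
Its \emph{cost} from a law $\mu$ is the norm of $\kappa$ in $L^2(\mu\otimes Q_i)$. Applying $K^1$ and then $K^2$ gives a move with
\[
\kappa(y,z)=\kappa^1(y,z)\sigma^2(z)+\int K^1(y,d\zeta)\,\kappa^2(\zeta,z),
\]
where superscripts label the two moves. By Minkowski's and Jensen's inequalities, its cost from $\mu$ is at most the cost of $K^1$ from $\mu$ plus the cost of $K^2$ from $\mu K^1$.

\step{Step 2: Moves from $gP_i$ to $P_i$ and from $P_i$ to $hP_i$.}
Let $g$ and $h$ be probability densities with respect to $P_i$.

In case (F), let $K^1$ leave $y$ with probability $(1-1/g(y))_+$ and land according to the normalized measure $(1-g)_+P_i$. Let $K^2$ leave $y$ with probability $(1-h(y))_+$ and land according to the normalized measure $(h-1)_+P_i$. These moves carry $gP_i$ to $P_i$ and $P_i$ to $hP_i$. Since $\sum_z\kappa(y,z)^2\le\{\sum_z\kappa(y,z)\}^2$, their squared costs are at most
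\begin{equation}
\label{eq:costF}
\int\frac{(g-1)_+^2}{g}\,dP_i\le2\Ent(g),\qquad\int(1-h)_+^2\,dP_i\le2\Ent(h).
\end{equation}

In case (D), where $Q_i=P_i$, take
\[
\kappa^1(y,z)=\{1-g(z)/g(y)\}_+,\qquad\kappa^2(y,z)=\{h(z)-h(y)\}_+ .
\]
In both cases $K^1$ stays put when $g(y)=0$. Each of the two functions just displayed integrates to at most one in $z$. Starting from $gP_i$, the density at $z$ after $K^1$ is
\[
g(z)-\int\{g(z)-g(y)\}_+P_i(dy)+\int\{g(y)-g(z)\}_+P_i(dy)=1 .
\]
The same calculation shows that $K^2$ carries $P_i$ to $hP_i$. Using $(a-b)_+^2/a\le4(\sqrt a-\sqrt b)_+^2$, symmetry and \eqref{eq:phi}, the squared costs are at most
\begin{equation}
\label{eq:costD}
4\Var(\sqrt g)\le4\Ent(g)\qquad\text{and}\qquad\Var(h).
\end{equation}

\step{Step 3: Laws on $G$ and $H$.}
Let $\mu=P(\cdot\mid G)$, and let $g_i(\cdot\mid y_{<i})$ be its successive conditional densities with respect to the $P_i$. The chain rule for entropy gives
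\begin{equation}
\label{eq:chain}
\E_\mu\sum_i\Ent(g_i)=\log\{1/P(G)\}\le\log(1/\alpha).
\end{equation}
In case (F) let $\nu=P(\cdot\mid H)$, with conditional densities $h_i$. Then likewise $\E_\nu\sum_i\Ent(h_i)\le\log(1/\beta)$.

In case (D) we construct a law $\nu$ on $H$ whose conditional densities satisfy
\begin{equation}
\label{eq:chi}
\E_\nu\sum_i\Var(h_i)\le4(1/\beta-1).
\end{equation}
Let $M_i(y_{\le i})$ be the integral of $\one_H$ over the last $n-i$ coordinates. Given a past with $M_{i-1}>0$, regard $\omega=M_i/M_{i-1}$ as a function of the $i$th coordinate. It has mean one and is at most $1/M_{i-1}$. Define
\[
h_i=(2\omega-1)_+/Z,\qquad Z=\int(2\omega-1)_+\,dP_i\ge1 .
\]
Under the resulting law $\nu$ every $M_i$ is positive. Hence $M_n=1$, that is, $\nu(H)=1$. The map $u\mapsto(2u-1)_+$ is $2$-Lipschitz, so $\Var(h_i)\le4\Var(\omega)/Z^2$.

Put $\psi(u)=(2-1/u)_+$ with $\psi(0)=0$, so that $u\psi(u)=(2u-1)_+$. Since $\omega-1$ has mean zero,
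\begin{align*}
\frac1{M_{i-1}}-\E_\nu\Bigl(\frac1{M_i}\Bigm|y_{<i}\Bigr)
&=\frac1{ZM_{i-1}}\int(\omega-1)\psi(\omega)\,dP_i\\
&=\frac1{ZM_{i-1}}\int(\omega-1)\{\psi(\omega)-1\}\,dP_i .
\end{align*}
The last integrand equals $(\omega-1)^2/\omega$ when $\omega\ge1/2$, and $1-\omega$ otherwise. In either case it is at least $M_{i-1}(\omega-1)^2$. The displayed quantity is therefore at least $\Var(\omega)/Z\ge\Var(h_i)/4$. Taking expectations and summing over $i$ proves \eqref{eq:chi}, because $M_0\ge\beta$ and $M_n=1$.

\step{Step 4: The coupling.}
Draw $W\sim\mu$ and generate $Y'$ sequentially. At step $i$, apply to $W_i$ the composite move from $g_i(\cdot\mid W_{<i})P_i$ to $h_i(\cdot\mid Y'_{<i})P_i$, using fresh randomness. Given $(W_{<i},Y'_{<i})$, the variable $W_i$ has law $g_iP_i$, so $Y_i'$ has law $h_iP_i$. Thus $Y'\sim\nu$.

Given $W=y$, the vector $Y'$ is an edit of $y$. Its energy, averaged over $y\sim\mu$, equals the expected sum of the squared costs of the composite moves. By Steps 1--3 and Minkowski's inequality, the square root of this average is at most
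\[
\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)}\quad\text{in case (F)},\qquad
2\sqrt{\log(1/\alpha)}+2\sqrt{1/\beta-1}\quad\text{in case (D)}.
\]
The points $y$ whose edit has energy at most $t(\alpha,\beta)^2$ therefore have positive $\mu$-measure. For $\mu$-almost every $y$, we have $y\in G$ and the edit lies in $H$ almost surely. Some $y$ has all three properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spectrum}}
\label{app:spectrum}

\begin{proof}
Let $E_i$ integrate out the $i$th coordinate, and let $\Pi_A=\prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i$ be the Hoeffding projections on $L^2(P)$. Put $v_A=\|\Pi_Af\|^2$, so that $C_T=\sum_{A\ne\emptyset}v_A$.

\step{Step 1: The effect of resampling.}
We have $\Pi_AT_\theta=0$ unless $A\subseteq S_\theta$. Hence $\Pi_Af=\E_\theta[\one\{A\subseteq S_\theta\}\Pi_AT_\theta]$, and the Cauchy--Schwarz inequality gives $v_A\le\pi^{|A|}\E_\theta\|\Pi_AT_\theta\|^2$. Therefore
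\begin{equation}
\label{eq:damp}
\sum_{A\ne\emptyset}\pi^{-|A|}v_A\le\E\Var\{T_\theta(Y)\mid\theta\}\le\sigma_T^2 .
\end{equation}
In particular $C_T\le\pi\sigma_T^2$.

\step{Step 2: Expected differences.}
Let $Z$ be an independent copy of $Y$. In one coordinate, $\E\{\varphi(Z_i)-\varphi(Y_i)\}^2=2\|(I-E_i)\varphi\|^2$. Applying this in each coordinate of $A$, and using Assumption~\ref{ass:overlap}, we get
\[
\E\int\{\Delta_Af(Y;z)\}^2Q_A(dz)\le(\lambda/2)^{|A|}\E\{\Delta_Af(Y;Z)\}^2=\lambda^{|A|}\sum_{A'\supseteq A}v_{A'} .
\]
Multiplying by $s^{|A|}$ and summing over nonempty $A$ gives
\[
\E\,\Gamma_s(Y)\le\sum_{A\ne\emptyset}\bigl\{(1+\lambda s)^{|A|}-1\bigr\}v_A ,
\]
which vanishes if $C_T=0$. Otherwise, H\"older's inequality and \eqref{eq:damp} give $\sum_{A\ne\emptyset}\pi^{-\vartheta|A|}v_A\le C_T^{1-\vartheta}\sigma_T^{2\vartheta}$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}
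\label{app:floor}

\begin{proof}
Let $\widetilde Y$ be an independent copy of $Y$.

\step{Step 1: Coverage.}
Apply Corollary~\ref{cor:interval} at level $2^{-j}\alpha$ for each $j\ge1$. With probability at least $1-\alpha$, the interval $f(Y)\pm r_{t_j}(Y)$ contains $\mathcal M_{e^{-j}}$ for every $j$. On this event,
\[
\PP\bigl(|f(\widetilde Y)-f(Y)|>r_{t_j}(Y)\mid Y\bigr)\le2e^{-j}\qquad\text{for all }j .
\]
Since $0\le f\le1$, it follows that $\E[\{f(\widetilde Y)-f(Y)\}^2\mid Y]\le U(Y)$. The left side equals $C_T+\{f(Y)-\E f(Y)\}^2$.

\step{Step 2: Size.}
If $C_T=0$, then $U(Y)=0$ almost surely. Otherwise take $s=(\pi^{-1/2}-1)/\lambda$. Lemma~\ref{lem:spectrum} gives $\E\,\Gamma_s(Y)\le C_T^{1/2}$. Also $t_j^2\le4\log(2/\alpha)+7j$. Hence, for every $j\ge1$,
\[
\E U(Y)\le(2/\alpha)^{4/s}e^{7j/s}C_T^{1/2}+2e^{-j}.
\]
Set $\gamma=s/(2s+14)$ and $j=\lceil\gamma\log(1/C_T)\rceil$. Since $1/2-7\gamma/s=\gamma$, the right side is at most $\{(2/\alpha)^{4/s}e^{7/s}+2\}C_T^\gamma$.
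\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
The sequences are indexed by a block size $w\to\infty$, always taken sufficiently large. For the bootstrap put $\pi=1-e^{-1}$ in this proof. Define
\[
\ell(k)=3^k2^{-w},\qquad k_0=\frac{3w}4-\frac{\sqrt w}{10},\qquad k_1=\frac{3w}4-\frac{\sqrt w}{20},\qquad N=\lceil w\,\ell(k_0)\rceil .
\]
Since $1<3^{3/4}/2<1.14$, we have $N\le2w\,\ell(k_0)\le1.15^w$.

In either design, $\PP(A\subseteq S_\theta)\to\pi^{|A|}$ as $n\to\infty$ with $|A|$ fixed. Choose $n\ge Nw$ so large that $\PP(A\subseteq S_\theta)\ge(\pi/2)^{|A|}$ whenever $|A|\le w$. Take disjoint blocks $\mathcal B_1,\dots,\mathcal B_N$ of $w$ observations, and put $V_j=\sum_{i\in\mathcal B_j}y_i$. Let $P^j$ be the law with $p_i=3/4$ on $\mathcal B_j$ and $p_i=1/2$ elsewhere. Then $dP^j/dP^0=\ell(V_j)$. Write $\E_j$ for expectation under $P^j$.

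\step{Step 1: The altered block cannot be reliably detected.}
We use a truncated second moment argument, as in sparse detection \citep{ingster1997}. Let
\[
L=\frac1N\sum_{j=1}^N\ell(V_j)\one\{V_j\le k_0\}.
\]
By the central limit theorem, $\E_0L=P^1(V_1\le k_0)\to\Phi(-0.4/\sqrt3)>0.4$, where $\Phi$ is the standard normal distribution function. Under $P^0$ the variance of $L$ is at most $\ell(k_0)/N\le1/w$. For any event $E$, possibly involving auxiliary randomness,
\[
\frac1N\sum_{j=1}^NP^j(E)\ge\E_0(L\one_E)\ge0.4\,P^0(E)-w^{-1/2}.
\]
Thus $P^0(E)\le0.3$ whenever $P^j(E)\le0.1$ for all $j\ge1$.

Suppose a target equals $a_0$ under $P^0$ and is at least $a_1$ under every $P^j$, $j\ge1$. Let $E$ be the event that the upper endpoint of a valid procedure is below $a_1$. We conclude that a valid upper bound is at least $a_1$ with $P^0$-probability at least $0.7$. A valid interval also contains $a_0$ with $P^0$-probability at least $0.9$. Its length is therefore at least $a_1-a_0$ with $P^0$-probability at least $0.6$.

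\step{Step 2: Realizing block statistics as ensembles.}
Let $g:\{0,\dots,w\}\to[0,1]$. Expand $g(V_j)=\sum_{A\subseteq\mathcal B_j}c_{j,A}\chi_A(y)$, where $\chi_A(y)=\prod_{i\in A}(2y_i-1)$ and $|c_{j,A}|\le1$. Put $\tau=\frac12(2+4/\pi)^{-w}$. Using inverse inclusion weights \citep{horvitz1952}, define
\[
T_\theta(y)=\frac12+\tau\sum_{j=1}^N\sum_{A\subseteq\mathcal B_j}c_{j,A}\,\chi_A(y)\frac{\one\{A\subseteq S_\theta\}}{\PP(A\subseteq S_\theta)} .
\]
This depends only on the labels in $S_\theta$, and $|T_\theta-1/2|\le\tau N(1+2/\pi)^w\le1/2$. Its infinite forest is
\[
f(y)=\frac12+\tau\sum_{j=1}^Ng(V_j).
\]

\step{Step 3: Part (i).}
Take $g(k)=\one\{k\ge k_1\}$ and let $b=P^0(V_1\ge k_1)$. Then $b\ge2^{-w}$, and Markov's inequality gives $b\le1/\ell(k_1)$. Hence
\[
Nb\le2w\,3^{-\sqrt w/20}\to0,\qquad C_T^0=\tau^2Nb(1-b).
\]
Under $P^0$ the unique median of $f$ is $1/2$. Under $P^j$ we have $P^j(V_j\ge k_1)\to\Phi(0.2/\sqrt3)>1/2$, so every median is at least $1/2+\tau$. Step 1 gives the length bound
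\[
\tau\ge\sqrt{C_T^0}\,(2w)^{-1/2}\,3^{\sqrt w/40}\ge\sqrt{C_T^0}\,e^{\sqrt w/50}.
\]
Finally $C_T^0\ge\tau^22^{-w-1}$, so $\log(1/C_T^0)\le C_\pi w$ for a constant $C_\pi$. This proves (i).

\step{Step 4: Part (ii).}
Take $g(k)=3^{k-w}$. Independence within a block gives
\[
\E_0g(V_j)=(2/3)^w,\quad\E_0g(V_j)^2=(5/9)^w,\quad\E_jg(V_j)=(5/6)^w,\quad\E_jg(V_j)^2=(7/9)^w .
\]
Therefore
\[
\tfrac12\tau^2(5/9)^w\le C_T^0\le\tau^2N(5/9)^w\le\tau^2(0.64)^w .
\]
Passing from $P^0$ to $P^j$ raises the mean of $f$ by at least
\[
\tfrac12\tau(5/6)^w\ge\tfrac12(25/24)^w\sqrt{C_T^0}.
\]
The floor under $P^j$ is at least
\[
\tau^2\{(7/9)^w-(25/36)^w\}\ge\tfrac12\tau^2(7/9)^w\ge\tfrac12(1.2)^wC_T^0 .
\]
Again $\log(1/C_T^0)=O(w)$, with a constant depending only on $\pi$. Step 1 gives both claims for a sufficiently small $c>0$.

\step{Step 5: Part (iii).}
Take $f=\one\{\max_jV_j\ge k_1\}$. Its variance under $P^0$ is at most $Nb\to0$. Its unique median is $0$ under $P^0$ and $1$ under each $P^j$, $j\ge1$. Apply Step 1.
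\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}
\label{app:finite}

\begin{proof}
All quantities are evaluated at $Y$. A superscript $P$ indicates the choice $Q_i=P_i$, and otherwise we use counting measure. Let $\tilde J_k$ be $J_k$ for the function $f-\hat f_B$, and put
\[
R=2\sum_{k=1}^d\tilde J_k+\sum_{k>d}s_1^kJ_k^P .
\]

\step{Step 1: The remainder is small.}
An iterated difference of order $k$ of a single tree has absolute value at most $2^{k-1}$. Hence $\E\tilde J_k\le\binom nk4^{k-1}/B$, and the first term of $R$ has mean at most $(4n)^d/B\le\alpha\delta/2$.

The second term is at most $2^{-d-1}\Gamma^P_{2s_1}$. For $Q_i=P_i$, Assumption~\ref{ass:overlap} always holds with $\lambda=2$. Since $1+4s_1\le1/\pi$, Lemma~\ref{lem:spectrum} gives $\E\,\Gamma^P_{2s_1}\le\sigma_T^2\le1/4$. Thus $\E R\le5\alpha\delta/8$, and $\PP(R>\delta)\le5\alpha/8$. By Chebyshev's inequality,
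\[
\PP\bigl(|\hat f_B-f|>\sqrt\delta\bigr)\le\frac1{4B\delta}\le\frac\alpha8 .
\]

\step{Step 2: Coverage.}
For $k\le d$ we have $J_k^P\le J_k\le2\hat J_k+2\tilde J_k$. It follows that $\Gamma_s^P\le2\sum_{k\le d}s^k\hat J_k+R$ for all $s\le s_1$. On the event $R\le\delta$, therefore, $r_t^P\le\hat r$. Combine Step 1 with Corollary~\ref{cor:interval} in case (D). The total failure probability is at most $2\alpha$.

\step{Step 3: Length.}
We also have $\hat J_k\le2J_k+2\tilde J_k$, so $2\sum_{k\le d}s^k\hat J_k\le4\Gamma_s+2R$ for $s\le s_1$. Let $\bar C=\max(C_T,\delta)$ and $\bar D=\log(1/\bar C)/\log(1/\pi)$. For $s\le s_2:=\min(s_0,s_1)$, Lemma~\ref{lem:spectrum} and $\sigma_T^2\le1$ give $\E\,\Gamma_s\le\bar C(1+\lambda s)^{\bar D}$. Consequently
\[
\E\hat r^{\,2}\le e^{t^2/s}(4\E\,\Gamma_s+3\delta)\le7\bar C\exp(t^2/s+\lambda s\bar D).
\]
Choosing $1/s=1/s_2+\sqrt{\lambda\bar D}/t$ bounds this by $7\bar C\exp(t^2/s_2+2t\sqrt{\lambda\bar D})$. The additional term $\sqrt\delta$ in the radius is at most $\sqrt{\bar C}$.
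\end{proof}

\end{document}
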